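# A Short Proof That James-Stein Pre-smoothing Improves Dissimilarity Estimation under Independent Normal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Hitchcock, Casella and Booth showed that James-Stein shrinkage toward an orthogonal projection of rank $k$ lowers the mean squared error of the estimated squared distance between two curves observed at $n$ points. Their theorem assumes independent normal noise of constant variance, $n-k>4$, and a sufficiently small shrinkage constant. We give a short proof. The observed squared distance has a constant bias. Shrinkage replaces this constant by a random variable that is negatively correlated with the remaining error and is smaller in root mean square. The proof needs one elementary integral, and it gives an explicit range of shrinkage constants valid for all signals.

The argument also allows the variance to be replaced by an independent chi-square estimate. For dependent Gaussian noise whose positive definite covariance is known up to scale, it gives an improvement for every $n>k+4$ when the signal-to-noise ratio is bounded. That restriction can be removed exactly when the smoother commutes with the covariance matrix.

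KEY WORDS: Dissimilarity measures; Functional data; Noncentrality parameter; Shrinkage estimation; Stein estimation.

## 1 Introduction

Clustering and scaling methods see a set of curves through their pairwise distances, and noise inflates those distances. Hitchcock, Casella and Booth (2006), hereafter HCB, proposed computing the distances after a James-Stein smoothing step. Their main result, their Theorem 1, says that under independent normal noise this reduces the risk whatever the underlying curves are. Their Theorems 2–4 extend the comparison to unknown variance and to dependent noise. (Our references to HCB are to the manuscript dated June 9, 2005.)

The only earlier proof that we know is HCB's. It expands the risk difference and bounds the terms by Jensen's inequality and the stochastic ordering of noncentral chi-square laws. The resulting bound is a quartic in the shrinkage constant, whose sign is found from its roots, with computer algebra invoked to check that two of them are not real. For dependent noise, HCB add the Laplace approximation of Lieberman (1994).

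We do not expand the risk in powers of the shrinkage constant. We keep the bias and the shrinkage correction together as one random variable and bound it by the triangle inequality. The permitted constants can then be read from a linear inequality. The quartic, the noncentral distribution theory and the Laplace approximation are not needed for any of the four theorems.

Section 2 fixes the notation. Section 3.1 proves the main theorem, and Section 3.2 treats an estimated variance. Section 4 treats dependent noise, and Section 5 is a discussion. Appendices A and B show how far the statements can be pushed and are not used in proving them. Appendix C proves the large-$n$ result.

## 2 The Dissimilarity and Its Estimators

Two curves are observed at points $t_1,\ldots,t_n$ of $[0,T]$. Let $\hat{\boldsymbol\theta}$ be the difference of the two data vectors and $\boldsymbol\theta$ the difference of the two signal vectors. The model is
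$$\hat{\boldsymbol\theta}\sim N(\boldsymbol\theta,\sigma^2\boldsymbol\Sigma),$$
with $\boldsymbol\Sigma$ known and positive definite. In HCB's *discrete noise model* $\boldsymbol\Sigma=\mathbf I$. In their *functional noise model* $\boldsymbol\Sigma$ comes from a stationary process, such as the Ornstein-Uhlenbeck process.

The smoother $\mathbf S$ is a symmetric idempotent matrix of rank $k$. Put
$$m=n-k,\qquad \hat q_1=\|(\mathbf I-\mathbf S)\hat{\boldsymbol\theta}\|^2,\qquad \hat q_2=\|\mathbf S\hat{\boldsymbol\theta}\|^2,$$
so that $\|\hat{\boldsymbol\theta}\|^2=\hat q_1+\hat q_2$. For $a>0$, the James-Stein estimator is
$$\hat{\boldsymbol\theta}^{(JS)}=\mathbf S\hat{\boldsymbol\theta}+\Big(1-\frac{a\sigma^2}{\hat q_1}\Big)(\mathbf I-\mathbf S)\hat{\boldsymbol\theta}.\tag{1}$$

The dissimilarity $d=(T/n)\|\boldsymbol\theta\|^2$ is estimated by $\hat d=(T/n)\|\hat{\boldsymbol\theta}\|^2$ or by $\hat d^{(JS)}=(T/n)\|\hat{\boldsymbol\theta}^{(JS)}\|^2$. Under squared error loss, $\hat d^{(JS)}$ has the smaller risk precisely when
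$$\Delta=E\big[(\|\hat{\boldsymbol\theta}^{(JS)}\|^2-\|\boldsymbol\theta\|^2)^2\big]-E\big[(\|\hat{\boldsymbol\theta}\|^2-\|\boldsymbol\theta\|^2)^2\big]$$
is negative. Dividing $\hat{\boldsymbol\theta}$ and $\boldsymbol\theta$ by $\sigma$ divides $\Delta$ by $\sigma^4$, so we take $\sigma=1$ in all proofs. For a random variable $X$ we write $\|X\|_{L^2}=(EX^2)^{1/2}$.

## 3 Case I: Discrete Noise

### 3.1 Domination for Known $\sigma^2$

Here the problem is that of estimating a chi-square noncentrality parameter. Perlman and Rasmussen (1975) and Neff and Strawderman (1976) improved on the unbiased estimator of that parameter by adding reciprocal terms like the one in (3) below.

The identity (3) and the independence of $\hat q_1$ and $\hat q_2$ are also HCB's starting point. HCB obtain the bound (2) by stochastic ordering, and they use a negative covariance for one term in the proof of their Theorem 2. Computing inverse moments from a Laplace transform is a standard device (Cressie, Davis, Folks and Policello 1981). We prove each of these facts where it is needed.

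**Theorem 1** *Let $\hat{\boldsymbol\theta}\sim N(\boldsymbol\theta,\sigma^2\mathbf I)$ with $\sigma^2$ known, and let $\mathbf S$ be symmetric and idempotent of rank $k$, with $m=n-k>4$. Put*
$$M=\{(m-2)(m-4)\}^{-1/2},\qquad r=\min\{n/2,\;2/M\}.$$
*If $0<a<r$, then $\hat d^{(JS)}$ has strictly smaller risk than $\hat d$ for every $\boldsymbol\theta\in\mathbb R^n$.*

**Proof of Theorem 1:** In an orthonormal basis of eigenvectors of $\mathbf S$, the coordinates of $\hat{\boldsymbol\theta}$ are independent normals with variance 1. The squares of $m$ of them sum to $\hat q_1$ and the other squares sum to $\hat q_2$, so $\hat q_1$ and $\hat q_2$ are independent. A coordinate $Y$ with mean $\mu$ satisfies $Ee^{-sY^2}=(1+2s)^{-1/2}e^{-s\mu^2/(1+2s)}\le(1+2s)^{-1/2}$ for $s\ge0$. Therefore
$$E[\hat q_1^{-2}]=\int_0^\infty s\,Ee^{-s\hat q_1}\,ds\le\int_0^\infty\frac{s\,ds}{(1+2s)^{m/2}}=M^2.\tag{2}$$

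The two terms in (1) are orthogonal, so
$$\|\hat{\boldsymbol\theta}^{(JS)}\|^2=\hat q_2+(1-a/\hat q_1)^2\hat q_1=\|\hat{\boldsymbol\theta}\|^2-2a+a^2/\hat q_1.\tag{3}$$
Let $U=\|\hat{\boldsymbol\theta}\|^2-E\|\hat{\boldsymbol\theta}\|^2$. Since $E\|\hat{\boldsymbol\theta}\|^2=\|\boldsymbol\theta\|^2+n$, the error in estimating $\|\boldsymbol\theta\|^2$ is $U+n$ without shrinkage and $U+b$ with it, where $b=n-2a+a^2/\hat q_1$. As $EU=0$,
$$\Delta=2E[Ub]+\|b\|_{L^2}^2-n^2.\tag{4}$$
By independence and the Cauchy-Schwarz inequality,
$$E[Ub]=a^2\operatorname{cov}(\hat q_1,1/\hat q_1)=a^2\big\{1-E[\hat q_1]\,E[1/\hat q_1]\big\}\le0.\tag{5}$$
Since $a<n/2$ and $aM<2$, the triangle inequality and (2) give
$$\|b\|_{L^2}\le n-2a+a^2M<n.$$
Hence $\Delta<0$. □

This is HCB's Theorem 1, which asserts that some $r>0$ has this property. Our $r$ is at least $m/2$, so it also reaches as far as the derivation of their quartic bound is valid. Appendix A explains this and finds the exact range of $a$.

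**Remark.** HCB recommend replacing the factor $1-a\sigma^2/\hat q_1$ by its positive part in practice, although their theorems concern (1). For that estimator our proof is shorter still. With $\sigma=1$, (4) holds with $b=n-g(\hat q_1)$, where $g(x)=x$ for $0<x\le a$ and $g(x)=2a-a^2/x$ for $x>a$. Because $g$ is increasing, $E[Ub]=-\operatorname{cov}(\hat q_1,g(\hat q_1))\le0$. Because $0<g<2a$, we have $|b|<n$ whenever $a\le n$. Thus, under discrete noise with known variance, the positive-part estimator dominates $\hat d$ for all $0<a\le n$ and all $k<n$.

### 3.2 Extension to Estimated $\sigma^2$

As in HCB, let $\hat\sigma^2$ be independent of $\hat{\boldsymbol\theta}$, with $\nu\hat\sigma^2/\sigma^2\sim\chi^2_\nu$ and $\nu\ge1$. Write $\hat d^{(JS)}_{\hat\sigma}$ for the estimator obtained by using $\hat\sigma^2$ in (1). Put $W=\hat\sigma^2/\sigma^2$ and
$$\omega=\|W^2\|_{L^2}=\{(\nu+2)(\nu+4)(\nu+6)/\nu^3\}^{1/2}.$$
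Then $EW=1$ and $EW^2\le\omega$.

**Theorem 2** *Let $\hat{\boldsymbol\theta}\sim N(\boldsymbol\theta,\sigma^2\mathbf I)$, let $n-k>4$, and let $\hat\sigma^2$ and $M$ be as above. If*
$$0<a<r=\frac{2}{\omega(2/n+M)},$$
*then $\hat d^{(JS)}_{\hat\sigma}$ has strictly smaller risk than $\hat d$ for every $\boldsymbol\theta$ and every $\sigma^2>0$.*

**Proof of Theorem 2:** The constant $a$ in (3) becomes $aW$, so (4) holds with $b=n-2aW+a^2W^2/\hat q_1$. By the independence of $W$ and $\hat{\boldsymbol\theta}$, the covariance in (5) is only multiplied by $EW^2$, and $E[Ub]\le0$ as before. The triangle inequality, (2), and $\sqrt{n^2+x}\le n+x/(2n)$ give
$$\|b\|_{L^2}\le\sqrt{n^2-4an+4a^2\omega}+a^2\omega M\le n-2a+a^2\omega(2/n+M).\tag{6}$$
The right side is less than $n$ when $a<r$. □

## 4 Case II: Functional Noise

For general $\boldsymbol\Sigma$, the variables $\hat q_1$ and $\hat q_2$ may be dependent. This adds one covariance to (5), and we bound it by the Cauchy-Schwarz inequality. We treat known and estimated variance together, taking $W=\omega=1$ when $\sigma^2$ is known.

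Let $\tau=\operatorname{tr}\boldsymbol\Sigma$, and let $\lambda$ be the fifth largest eigenvalue of $(\mathbf I-\mathbf S)\boldsymbol\Sigma(\mathbf I-\mathbf S)$. This matrix has rank $n-k$, so $\lambda>0$ when $n-k>4$.

**Theorem 3** *Let $\hat{\boldsymbol\theta}\sim N(\boldsymbol\theta,\sigma^2\boldsymbol\Sigma)$, with $\boldsymbol\Sigma$ known and positive definite, and with $\sigma^2$ known or estimated as in Section 3.2. Let $n-k>4$, $B\ge0$ and $K=\sqrt{2+4B}$. If*
$$0<a<r=\frac{2}{\omega\{2/\tau+(1+2K)/\lambda\}},$$
*then $\Delta<0$ whenever $\|\mathbf S\boldsymbol\theta\|^2\le B\sigma^2\tau$. If $\mathbf S\boldsymbol\Sigma=\boldsymbol\Sigma\mathbf S$, the conclusion holds for all $\boldsymbol\theta$ and $\sigma^2$, and $K$ may be replaced by $0$.*

**Proof of Theorem 3:** After diagonalizing the covariance of $(\mathbf I-\mathbf S)\hat{\boldsymbol\theta}$, we can write $\hat q_1$ as a sum of squares of independent normals, five of which have variance at least $\lambda$. Hence $Ee^{-s\hat q_1}\le(1+2\lambda s)^{-5/2}$. The integral in (2) gives $E[\hat q_1^{-2}]\le1/(3\lambda^2)$, so $\|1/\hat q_1\|_{L^2}\le1/\lambda$.

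The bias of $\|\hat{\boldsymbol\theta}\|^2$ is now $\tau$. Thus (4) and (6) hold with $\tau$ in place of $n$ and $1/\lambda$ in place of $M$. In particular,
$$\|b\|_{L^2}\le\tau-\delta,\qquad\text{where }\ \delta=2a-a^2\omega(2/\tau+1/\lambda)>0,$$
and so $\|b\|_{L^2}^2-\tau^2\le-\tau\delta$.

The covariance $\mathbf A=\mathbf S\boldsymbol\Sigma\mathbf S$ of $\mathbf S\hat{\boldsymbol\theta}$ has trace at most $\tau$, so
$$\operatorname{var}(\hat q_2)=2\operatorname{tr}(\mathbf A^2)+4(\mathbf S\boldsymbol\theta)'\mathbf A(\mathbf S\boldsymbol\theta)\le2\tau^2+4B\tau^2=K^2\tau^2.$$
Since $\operatorname{cov}(\hat q_1,1/\hat q_1)\le0$ as in (5),
$$E[Ub]\le a^2E[W^2]\operatorname{cov}(\hat q_2,1/\hat q_1)\le a^2\omega K\tau/\lambda.$$
Substituting in (4),
$$\Delta\le2a^2\omega K\tau/\lambda-\tau\delta=-2a\tau(1-a/r)<0.$$
If $\mathbf S\boldsymbol\Sigma=\boldsymbol\Sigma\mathbf S$, then $\hat q_1$ and $\hat q_2$ are independent, so $E[Ub]\le0$ for every $\boldsymbol\theta$. □

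Every signal satisfies the hypothesis for some $B$. Theorem 3 therefore gives the conclusion of HCB's Theorems 3 and 4 at each signal, without requiring $n$ to be large. Their statements display no bound on the signal, but their Appendix A assumes that $\|\mathbf S\boldsymbol\theta\|^2/n$ converges. If read as claims about all $\boldsymbol\theta\in\mathbb R^n$ simultaneously, those statements fail unless $\mathbf S$ and $\boldsymbol\Sigma$ commute, as we show in Appendix B.

The threshold in Theorem 3 depends on $n$, as HCB's does. Under fixed-domain asymptotics it eventually exceeds any given $a$.

**Theorem 4** *In the setting of Theorem 3, let $n\to\infty$ with $k$ fixed. Suppose that $\boldsymbol\Sigma=(\gamma(t_i-t_j))$ for a fixed continuous covariance function $\gamma$, and that $\boldsymbol\Sigma$ is positive definite for each $n$. Suppose also that the number of observation points in each subinterval of $[0,T]$ of positive length tends to infinity, and that $\|\mathbf S\boldsymbol\theta\|^2/\sigma^2=O(n)$. Then for each fixed $a>0$ we have $\Delta<0$ for all sufficiently large $n$.*

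The proof amounts to checking that $\lambda\to\infty$, and it is given in Appendix C.

## 5 Discussion

The proof exhibits James-Stein pre-smoothing as a bias correction. Under discrete noise it removes $2a$ from a bias of $n$, at the cost of a term $a^2/\hat q_1$. That term is negatively correlated with the sampling error, and its root mean square is at most $a^2M$ for every signal. The gain is linear in $a$ and the cost is quadratic.

The condition $n-k>4$ serves only to make the cost square integrable, which is why the positive-part estimator does not need it. Dependent noise contributes one further covariance. That covariance is the sole source of the signal restriction in Theorem 3.

## A Notes about the Range of $a$

The last bound before HCB's equation (10) replaces $(m-2a)/(m+q_1)$ by $(m-2a)/m$, where $q_1=\|(\mathbf I-\mathbf S)\boldsymbol\theta\|^2$. For $q_1>0$ this is an upper bound only if $a\le m/2$. Their theorem is unaffected, but the numerical thresholds in their Table 1 need a separate check.

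**Proposition 1** *Under the model of Theorem 1, with $m>4$ and $a>0$, we have $\Delta<0$ for every $\boldsymbol\theta$ if and only if $a\le n$ and*
$$\Delta_0:=4a(a-n)+\frac{a^2}{m-2}\Big(2n-4a-4+\frac{a^2}{m-4}\Big)<0.$$
*If $n\ge2k+8$, these conditions reduce to $a\le n$.*

**Proof of Proposition 1:** We use the standard Poisson mixture representation. Given $J\sim\text{Poisson}(q_1/2)$, the variable $\hat q_1$ is central chi-square with $D=m+2J$ degrees of freedom. Hence
$$E[\hat q_1^{-1}]=E\Big[\frac1{D-2}\Big],\qquad E[\hat q_1^{-2}]=E\Big[\frac1{(D-2)(D-4)}\Big].$$
The identity $q_1E[f(J)]=E[2Jf(J-1)]$ gives $q_1E[\hat q_1^{-1}]=E[(D-m)/(D-4)]$. Inserting these formulas and $E\hat q_1=m+q_1$ into (4) and (5) yields
$$\Delta=4a(a-n)+a^2E[h(D)],\qquad h(x)=\frac1{x-2}\Big\{2n-4a-8+\frac{a^2+4(m-4)}{x-4}\Big\}.$$
Thus $\Delta=\Delta_0$ at $q_1=0$, and $\Delta\to4a(a-n)$ as $q_1\to\infty$. Both conditions are therefore necessary.

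Conversely, suppose that both hold. On $x\ge m$ the two factors of $h$ are decreasing, and the first is positive. If $h(m)\ge0$, then $h(x)\le h(m)$, so $\Delta\le\Delta_0<0$. If $h(m)<0$, then $h(x)<0$, so $\Delta<4a(a-n)\le0$.

Finally, let $n\ge2k+8$ and $a\le n$. Then $a\le2(m-4)$, so the last parenthesis in $\Delta_0$ is less than $2(n-a)$, and $a^2/(m-2)<2a$. Hence $\Delta_0<0$. □

HCB's table has $k=5$ and $n=20,50,100,200$. In each case the exact range is $0<a\le n$. Their threshold $19.0$ for $n=20$ is therefore valid, while $72.2$, $169.1$ and $367.5$ are too large.

## B Notes about the Signal Bound in Theorem 3

**Proposition 2** *Under the model of Theorem 3, suppose that $n-k>4$ and $\mathbf S\boldsymbol\Sigma\ne\boldsymbol\Sigma\mathbf S$. Then $\sup_{\boldsymbol\theta}\Delta=\infty$ for every $a>0$.*

**Proof of Proposition 2:** Let $\mathbf Z=\hat{\boldsymbol\theta}-\boldsymbol\theta$. Choose an orthonormal basis $\mathbf v_1,\ldots,\mathbf v_m$ of the null space of $\mathbf S$ such that the variables $Z_i=\mathbf v_i'\mathbf Z$ are independent. The hypothesis implies $(\mathbf I-\mathbf S)\boldsymbol\Sigma\mathbf S\ne\mathbf 0$. So there are a vector $\mathbf x=\mathbf S\mathbf x$ and an index $j$ with $\operatorname{cov}(\mathbf x'\mathbf Z,Z_j)\ne0$. By normality, $E[\mathbf x'\mathbf Z\mid Z_1,\ldots,Z_m]=\sum_ic_iZ_i$ with $c_j\ne0$.

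Take $\boldsymbol\theta=s\mathbf x+\mathbf v_j$ with $s\in\mathbb R$. Then
$$\hat q_1=(1+Z_j)^2+\sum_{i\ne j}Z_i^2,$$
so $b$ does not involve $s$. Also $U=\|\mathbf Z\|^2-\tau+2Z_j+2s\,\mathbf x'\mathbf Z$. By (4), with $\tau$ in place of $n$, $\Delta$ is an affine function of $s$ with slope
$$4a^2E[W^2]\sum_ic_iE[Z_i/\hat q_1].$$
The terms with $i\ne j$ vanish by symmetry. Pairing $Z_j=z>0$ with $Z_j=-z$ shows that $E[Z_j/\hat q_1]<0$, because $(1+z)^2>(1-z)^2$. The slope is nonzero, so $\Delta$ is unbounded above. □

## C Proof of Theorem 4

Here $\tau=n\gamma(0)\to\infty$, so one value of $B$ serves for all $n$. Also $\omega\le\sqrt{105}$. By Theorem 3 it suffices to show that $\lambda\to\infty$.

Fix $p=k+5$ points $s_1,\ldots,s_p$ from one of the grids, and let $2c>0$ be the smallest eigenvalue of $\boldsymbol\Gamma=(\gamma(s_i-s_j))$. By continuity, there are disjoint intervals $I_j\subset[0,T]$ of positive length, with $s_j\in I_j$, such that
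$$|\gamma(s-t)-\gamma(s_i-s_j)|\le c/p\qquad(s\in I_i,\ t\in I_j).$$
Let $n_j$ be the number of observation points in $I_j$, which is positive for large $n$. Let $\mathbf w_j\in\mathbb R^n$ have entries $1/n_j$ at those points and $0$ elsewhere.

The matrix $(\mathbf w_i'\boldsymbol\Sigma\mathbf w_j)$ differs from $\boldsymbol\Gamma$ by at most $c/p$ in each entry, so its eigenvalues are at least $c$. For $\mathbf w=\sum_j\alpha_j\mathbf w_j$ it follows that
$$\mathbf w'\boldsymbol\Sigma\mathbf w\ge c\sum_j\alpha_j^2\ge c\,(\min_jn_j)\,\|\mathbf w\|^2.$$
These vectors form a space of dimension $k+5$, which contains a five-dimensional subspace on which $\mathbf S\mathbf w=\mathbf 0$. The max-min characterization of eigenvalues now gives $\lambda\ge c\min_jn_j\to\infty$. □
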